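\documentclass[amsmath,amssymb,preprint,11pt,aps,fleqn]{revtex4-1}

\begin{document}

\title{A short proof of phase reduction for linearly stable, transversal hybrid limit cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Oscillators that alternate between smooth motion and sudden resets can be described by a single phase variable, as shown by Shirasaka, Kurebayashi and Nakao.
We give a short, self-contained proof of their result under their hypotheses: the model is continuously differentiable, and its periodic orbit is linearly stable, meets the switching surfaces transversally and one at a time, and is reset away from them.
The resets may be singular.
The phase is a geometrically convergent sum of switching-time deviations.
One chain-rule identity yields the convergence of this sum, the adjoint equation with its jump condition, and the convergence of the adjoint method.
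We also justify the phase equation near the cycle for bounded forcing of strength $\epsilon$ that is uniformly continuous in the state.
Its remainder, integrated over a period, is $o(\epsilon)$, and it is $O(\epsilon^2)$ if the forcing and the first derivatives of the model are Lipschitz in the state.
A solvable example shows that a second-order remainder cannot be claimed at every instant, or without additional smoothness.
\end{abstract}

\maketitle

\section{Introduction}

Walking machines, spiking neurons and switched circuits are commonly modeled as hybrid dynamical systems, in which a smooth flow is interrupted by instantaneous transitions~\cite{Bernardo}.
Their rhythms appear in such models as limit cycles with jumps, and one wishes to predict how weak inputs shift the timing of these rhythms.

For a smooth oscillator $\dot X=F(X)+\epsilon p(X,t)$, this question is answered by phase reduction~\cite{Winfree,Kuramoto,ErmentroutTerman}.
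Each state near a stable cycle has an asymptotic phase $\Theta$, whose level sets are the isochrons~\cite{Guckenheimer}.
To first order in $\epsilon$ the phase obeys $\dot\theta=1+\epsilon Z(\theta)\cdot p$, where the phase sensitivity function $Z$ is the gradient of $\Theta$ on the cycle.
In practice, $Z$ is found by integrating the adjoint of the variational equation backward in time.

Shirasaka, Kurebayashi and Nakao~\cite{SKN} carried this theory over to hybrid systems of any dimension; a particular neuron model had been treated in Ref.~\cite{Ladenbauer}.
Their proof rests on the sensitivity theory of hybrid flows~\cite{Akhmet,Khan}, an adaptation of Guckenheimer's lemma on the derivatives of iterated maps~\cite{Guckenheimer}, and an eigenvector analysis of the monodromy matrices and their adjoints.
Short derivations of the jump condition for $Z$ were given by Park {\it et al.}~\cite{Park} for continuous orbits and by Chartrand {\it et al.}~\cite{Chartrand} for orbits with resets (see Ref.~\cite{Coombes} for a review).
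Both take a differentiable phase function as given.
Another approach glues the hybrid system into a smooth one and applies the smooth theory~\cite{Burden,Katayama}.
It requires a constant-rank condition on an iterate of the return map~\cite{Burden}, or resets that are diffeomorphisms onto their images~\cite{Katayama}.
Neither is assumed in Ref.~\cite{SKN}.

In this study, we prove the whole result, including the existence and differentiability of the phase, from two elementary objects: the time until the next switching and the state just after it.
Most of the ingredients are known.
Summing return-time deviations is the classical construction of the asymptotic phase of a smooth cycle~\cite{HirschSmale,Chicone}.
Time-to-impact maps and adapted norms are standard for hybrid cycles~\cite{Burden}, as is the relation between the monodromy matrix and the return map~\cite{Hiskens}.
The gradient of the time to impact is the local timing response curve of Ref.~\cite{Wang}.
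Differentiating the invariance of the phase under a transition is the idea of Refs.~\cite{Park,Chartrand}, and forced hybrid cycles are controlled through their return maps in Ref.~\cite{Veer}.

The simplification comes from keeping both objects defined on open subsets of $\mathbb R^N$ and writing the usual computation of the saltation matrix as an identity between their derivatives, Eq.~(\ref{eq:key}) below.
This identity replaces three separate arguments: the passage from linear stability to contraction, the derivation of the adjoint system, and the spectral analysis of that system.
We never differentiate the hybrid flow at a fixed time, glue state spaces, or decompose into eigenvectors.
Apart from linear algebra, we use only the inverse function theorem and the basic theorems on existence and differentiable dependence for ordinary differential equations.

The paper is arranged as follows.
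Section II describes the systems and the hypotheses.
Section III states the theorem and explains its mechanism.
Section IV uses a solvable oscillator to show why the error term of the phase equation, which is formal in Ref.~\cite{SKN}, needs the qualifications given in the theorem.
Section V is a summary, and Appendices A--E contain the complete proof.

\section{Hybrid limit cycles}

A state is a pair $(I,X)$, where $I$ belongs to a finite or countable set and $X\in\mathbb R^N$.
While $I$ is fixed, $X$ follows an autonomous vector field.
When $X$ reaches a switching surface, which is a zero set of a scalar function, $I$ changes and $X$ is reset by a transition function.
All these functions are of class $C^1$.

Let $\chi:(I_0(t),X_0(t))$ be a periodic solution with least period $T$ and $m\ge1$ switchings per period.
We denote its moments of switching by $\tau_k$, $k\in\mathbb Z$, with $\tau_0=0$ and $\tau_{k+m}=\tau_k+T$.
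The discrete state occupied between $\tau_{k-1}$ and $\tau_k$ is labeled $k$, and $\Pi_k$ is the union of all its switching surfaces.
The rules used along $\chi$ are
\begin{align}
 &\dot X=F_k(X) &&\text{if } I=k \text{ and } X\notin\Pi_k, \label{eq:flow}\\
 &X(t+0)=\Phi_k(X(t)),\quad I(t+0)=k+1 &&\text{on the switching surface } L_k(X)=0, \label{eq:reset}
\end{align}
where $F_k$, $\Phi_k$, $L_k$ and $\Pi_k$ are $m$-periodic in $k$.
We write $X_k(t)$, $t\in[\tau_{k-1},\tau_k]$, for the $k$th closed arc of $\chi$; the pair $(I_0,X_0)$ always means the whole orbit.
The states and velocities before and after the $k$th switching are
\begin{align}
 b_k=X_k(\tau_k),\quad a_k=\Phi_k(b_k)=X_{k+1}(\tau_k),\quad f_k^-=F_k(b_k),\quad f_k^+=F_{k+1}(a_k).
\end{align}

We assume the following.
\begin{itemize}
\item[(C1)] Near $b_k$, the set $\Pi_k$ equals $\{L_k=0\}$ and triggers only the transition~(\ref{eq:reset}). Moreover, $\nabla L_k(b_k)\cdot f_k^-\ne0$.
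\item[(C2)] For $\tau_{k-1}\le t<\tau_k$, the point $X_k(t)$ lies outside the closure of $\Pi_k$.
\end{itemize}
These are the two conditions of Ref.~\cite{SKN}.
We have spelled out what is tacit there, namely that the orbit meets one surface at a time and that other surfaces do not accumulate on it.

Let $\varphi_k^s$ be the local flow of $F_k$, with switching ignored, and let $\dag$ denote the transpose.
Put $A_k(t)=DF_k(X_k(t))$ and $H_k(t)=D\varphi_k^{\tau_k-t}(X_k(t))$.
The variational equation of this smooth flow gives
\begin{align}
 \dot H_k=-H_kA_k,\qquad H_k(\tau_k)=\mathrm{Id},\qquad H_k(t)F_k(X_k(t))=f_k^-. \label{eq:H}
\end{align}
The saltation matrix~\cite{Bernardo} is defined by
\begin{align}
 C_k=D\Phi_k(b_k)-\frac{\left[D\Phi_k(b_k)f_k^--f_k^+\right]\nabla L_k(b_k)^\dag}{\nabla L_k(b_k)\cdot f_k^-}.
\end{align}
We need only two of its properties, both immediate from this formula:
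\begin{align}
 C_kf_k^-=f_k^+,\qquad C_kv=D\Phi_k(b_k)v\quad\text{if } \nabla L_k(b_k)\cdot v=0. \label{eq:C}
\end{align}
As in Ref.~\cite{SKN}, $\chi$ is called a hybrid limit cycle if it is linearly stable in the following sense.
\begin{itemize}
\item[(C3)] The monodromy matrix $M=M_m\cdots M_1$, where $M_k=C_kH_k(\tau_{k-1})$, has $1$ as an algebraically simple eigenvalue, and its other eigenvalues have modulus less than $1$.
\end{itemize}
The origin of time is immaterial here, because moving it replaces a product $PQ$ by $QP$, which has the same characteristic polynomial.
We do not require $M$ to be invertible or diagonalizable.

\section{Phase reduction}

Consider a solution $X(t)$ that eventually runs through the discrete states in the same order as $\chi$, leaving state $n$ at time $t_n$.
We say that its initial state has {\it phase} $\theta$ if, as $n\to\infty$,
\begin{align}
 \tau_n-t_n\to\theta,\qquad \sup_t|X(t)-X_n(t+\theta)|\to0, \label{eq:phase}
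\end{align}
where the supremum is over $t\in(t_{n-1},t_n)$ with $t+\theta\in[\tau_{n-1},\tau_n]$.
Thus the moments of switching approach those of the shifted periodic solution, and away from these moments the states approach each other.
This is the asymptotic equivalence in the B-topology~\cite{Akhmet} used in Ref.~\cite{SKN}.
Adding $m$ to the labels adds $T$ to $\theta$, so the phase of a physical state is defined modulo $T$.

The adjoint system and its normalization are
\begin{align}
 &\dot\psi(t)=-A_k(t)^\dag\psi(t)\quad\text{for } \tau_{k-1}<t<\tau_k,\qquad
 \psi(\tau_k)=C_k^\dag\,\psi(\tau_k+0), \label{eq:adj}\\
 &\psi(t)\cdot F_k(X_k(t))=1\quad\text{for } \tau_{k-1}<t\le\tau_k, \label{eq:norm}
\end{align}
where $\psi$ is left-continuous.
The weakly perturbed oscillator is
\begin{align}
 \dot X=F_k(X)+\epsilon\,p(k,X,t), \label{eq:pert}
\end{align}
with unchanged switching rules and with $p$ being $m$-periodic in $k$.
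Its phase equation is
\begin{align}
 \dot\theta=1+\epsilon\,Z(\theta)\cdot p(I_0(\theta),X_0(\theta),t)+R(t), \label{eq:reduced}
\end{align}
and the task is to identify $Z$ and to bound the remainder $R$.

\medskip
\noindent{\bf Theorem.}
{\it Let the model be $C^1$ and satisfy} (C1)--(C3).
{\it There are open neighborhoods $U_k=U_{k+m}$ of the closed arcs and $C^1$ functions $\Theta_k:U_k\to\mathbb R$, with $\Theta_{k+m}=\Theta_k+T$ and $\Theta_k(X_k(t))=t$, that have the properties below.
Here $U$ is the set of states $(k,X)$ with $X\in U_k$, excluding the points near $b_k$ that lie strictly beyond the switching surface.}

\begin{itemize}
\item[(P1)] {\it The set $U$ is forward invariant, and each $(k,X)\in U$ has phase $\Theta_k(X)$. Moreover,
\begin{align}
 \nabla\Theta_k\cdot F_k=1\ \text{ on } U_k,\qquad \Theta_{k+1}\circ\Phi_k=\Theta_k\ \text{ on } U_k\cap\Pi_k. \label{eq:inv}
\end{align}
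In particular, the phase is totally differentiable off the switching surfaces and one-sidedly differentiable on them, and the isochrons are $C^1$ hypersurfaces in each $U_k$.}

\item[(P2)] {\it The phase sensitivity function $Z(t)=\nabla\Theta_k(X_k(t))$, $\tau_{k-1}<t\le\tau_k$, is the only $T$-periodic solution of Eqs.~(\ref{eq:adj}) and~(\ref{eq:norm}).
For every solution $\psi$ of Eq.~(\ref{eq:adj}) continued backward in time, $c=\psi(t)\cdot F_k(X_k(t))$ is constant, and $\psi(t)-cZ(t)\to0$ exponentially as $t\to-\infty$.}

\item[(P3)] {\it Suppose that, near $\chi$, the forcing $p$ is bounded, measurable in $t$, and uniformly continuous in $X$ with a modulus independent of $t$.
For small $|\epsilon|$, a solution of Eq.~(\ref{eq:pert}) that starts in $U$ within $O(\epsilon)$ of $\chi$ stays in $U$ and within $O(\epsilon)$ of $\chi$ for all $t\ge0$.
Its phase $\theta(t)=\Theta_{I(t)}(X(t))$ is Lipschitz continuous and satisfies Eq.~(\ref{eq:reduced}) almost everywhere.
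The remainder is $o(\epsilon)$, except while $\theta$ is within $O(\epsilon)$ of some $\tau_k$, when it is $O(\epsilon)$. These bounds are uniform in time, and
\begin{align}
 \sup_{t\ge0}\int_t^{t+T}|R(s)|\,ds=o(\epsilon). \label{eq:int}
\end{align}
If the first derivatives of $F_k$, $\Phi_k$ and $L_k$ are locally Lipschitz, and $p$ is Lipschitz in $X$ uniformly in $t$, then both bounds $o(\epsilon)$ improve to $O(\epsilon^2)$.}
\end{itemize}

Statement (P1) extends at once to the rest of the basin of attraction.
If the solution from a state $s$ is at an interior point $s(t)$ of $U$ at time $t$, then the phase of $s$ is that of $s(t)$ minus $t$.
It is therefore differentiable wherever $s(t)$ depends differentiably on $s$, which is the setting of Ref.~\cite{SKN}.

The mechanism of the proof is as follows.
For $X$ near the $k$th arc, let $\sigma_k(X)$ be the time until the next switching and let $E_k(X)$ be the continuous state just after it.
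The chain rule gives (Appendix~\ref{app:time})
\begin{align}
 DE_k=C_kH_k(t)+f_k^+\,\nabla\sigma_k^\dag\qquad\text{at } X=X_k(t). \label{eq:key}
\end{align}
Thus $DE_k$ and the linearized dynamics differ only in the direction of the flow.
It follows that the maps $E_k$ contract (Appendix~\ref{app:stab}).
Hence $\tau_n-t_n$ converges together with its gradient, and the limit satisfies (Appendix~\ref{app:phase})
\begin{align}
 \Theta_k=\Theta_{k+1}\circ E_k-\sigma_k. \label{eq:fe}
\end{align}
When Eq.~(\ref{eq:fe}) is differentiated by means of Eq.~(\ref{eq:key}), the two terms containing $\nabla\sigma_k$ cancel, and what remains is the adjoint system (Appendix~\ref{app:adj}).
Finally, the contraction keeps forced solutions close to $\chi$ (Appendix~\ref{app:pert}).

\section{Examples}

In Ref.~\cite{SKN}, the remainder in Eq.~(\ref{eq:reduced}) is written simply as $O(\epsilon^2)$.
We show here that this cannot be read literally.
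Let $X=(u,v)^\dag$, take one discrete state, and set
\begin{align}
 F=(1,0)^\dag,\qquad L=u-1,\qquad \Phi(u,v)=(g(v),0)^\dag,
\end{align}
where $g$ is $C^1$ and $g(0)=0$.
The arc $X_1(t)=(t,0)^\dag$ gives a periodic orbit with $T=1$.
The matrix $M=C_1$ has rows $(1,g'(0))$ and $(0,0)$, so its eigenvalues are $1$ and $0$, and (C1)--(C3) hold.
A solution starting near this arc has $t_n=n-u-g(v)$ for $n\ge2$. Therefore
\begin{align}
 \Theta_1(u,v)=u+g(v),\qquad Z=(1,g'(0))^\dag.
\end{align}
In both cases below, $\epsilon>0$ is small and the perturbed solution starts at the origin.

\subsection{Error near a switching}

Take $g(v)=v$ and $p=(0,u)^\dag$, so that all the data are analytic.
For $0<t<1$ we have $\theta=t+\epsilon t^2/2$ and $\dot\theta=1+\epsilon t$.
On the interval $1-\epsilon/4<t<1$, the phase has already passed $1$ although the state has not yet been reset.
The forcing term of Eq.~(\ref{eq:reduced}) is then $\epsilon(\theta-1)=O(\epsilon^2)$, and so $R=\epsilon+O(\epsilon^2)$.
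The exceptional intervals in (P3) therefore do occur.

\subsection{Error for a model that is only $C^1$}

Take $g(v)=|v|^{3/2}$ and $p=(0,1)^\dag$.
Then $Z\cdot p=0$, whereas $\theta=t+(\epsilon t)^{3/2}$ for $0<t<1$.
Hence $\int_0^1|R|\,dt=\epsilon^{3/2}$, and continuous differentiability alone does not give a second-order remainder.

\section{Summary}

For a linearly stable $C^1$ hybrid cycle with isolated transversal switchings, we obtained the phase function as a geometrically convergent series and the adjoint system by differentiating Eq.~(\ref{eq:fe}) once.
Singular resets and complex or defective multipliers need no separate treatment.
The same contraction estimate bounds the remainder of the phase equation under the conditions in (P3).
Grazing, sliding and impulsive forcing lie outside these hypotheses, and we have not revisited the applications to injection locking in Ref.~\cite{SKN}.

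\appendix

\section{Time to the next switching\label{app:time}}

In this section, we construct $\sigma_k$ and $E_k$ and prove Eq.~(\ref{eq:key}).
Here and below, all choices are made $m$-periodically in $k$, so that constants do not depend on $k$.

Let $\ell_k=\tau_k-\tau_{k-1}$, and let $S_k$ be a neighborhood of $b_k$ in the $C^1$ hypersurface $\{L_k=0\}$.
If first $\delta>0$ and then $S_k$ are taken small enough, we have
\begin{align}
 \varphi_k^{-s}(Y)\notin\Pi_k\qquad\text{for } Y\in S_k,\quad -\delta\le s\le\ell_k+2\delta,\quad s\ne0. \label{eq:once}
\end{align}
For $|s|\le\delta$ this follows from (C1), since $L_k$ is strictly monotone along the flow near $b_k$.
For $s\ge\delta$, (C2) shows that the compact curve $\varphi_k^{-s}(b_k)$ avoids the closure of $\Pi_k$, and hence so do the nearby curves.

Consider the $C^1$ map $(s,Y)\mapsto\varphi_k^{-s}(Y)$ on $(-\delta,\ell_k+\delta)\times S_k$.
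Its derivative is invertible because $F_k$ is transversal to $S_k$.
It is also injective: if $\varphi_k^{-s}(Y)=\varphi_k^{-s'}(Y')$ with $s\ge s'$, then $\varphi_k^{-(s-s')}(Y)=Y'\in\Pi_k$, and Eq.~(\ref{eq:once}) forces $s=s'$ and $Y=Y'$.
It is thus a diffeomorphism onto an open neighborhood $V_k$ of the closed arc.
Denote its inverse by $(\sigma_k,\pi_k)$, so that
\begin{align}
 \pi_k(X)=\varphi_k^{\sigma_k(X)}(X),\qquad\text{and put}\quad E_k=\Phi_k\circ\pi_k. \label{eq:pi}
\end{align}
After shrinking $\delta$ and $S_k$, these functions have bounded derivatives on $V_k$.
By construction,
\begin{align}
 \nabla\sigma_k\cdot F_k=-1,\qquad D\pi_k\,F_k=0,\qquad DE_k\,F_k=0. \label{eq:along}
\end{align}
By Eq.~(\ref{eq:once}), a state $(k,X)$ with $\sigma_k(X)\ge0$ first switches after time $\sigma_k(X)$ and is reset to $(k+1,E_k(X))$.
The points strictly beyond the switching surface are those with $\sigma_k<0$.
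On the arc, $\sigma_k(X_k(t))=\tau_k-t$, $\pi_k=b_k$ and $E_k=a_k$.

Differentiating Eq.~(\ref{eq:pi}) at $X_k(t)$ gives $D\pi_k=H_k(t)+f_k^-\nabla\sigma_k^\dag$.
The range of this matrix is tangent to $S_k$ at $b_k$.
Both parts of Eq.~(\ref{eq:C}) now give
\begin{align}
 DE_k=D\Phi_k(b_k)\,D\pi_k=C_k\,D\pi_k=C_kH_k(t)+f_k^+\nabla\sigma_k^\dag,
\end{align}
which is Eq.~(\ref{eq:key}).

\section{Linear stability and contraction\label{app:stab}}

Put $J_k=DE_k(a_{k-1})$ and $J=J_m\cdots J_1$.
The vectors $f_k^+$ are nonzero by Eq.~(\ref{eq:along}).
By Eqs.~(\ref{eq:H}), (\ref{eq:C}) and~(\ref{eq:along}),
\begin{align}
 M_kf_{k-1}^+=f_k^+,\qquad J_kf_{k-1}^+=0.
\end{align}
Hence $M_k$ and $J_k$ both induce maps $\mathbb R^N/\mathbb Rf_{k-1}^+\to\mathbb R^N/\mathbb Rf_k^+$, and Eq.~(\ref{eq:key}) says that the induced maps are equal.
In a basis whose first vector is $f_0^+=f_m^+$, we therefore have
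\begin{align}
 M=\begin{pmatrix}1&*\\0&Q\end{pmatrix},\qquad J=\begin{pmatrix}0&*\\0&Q\end{pmatrix}
\end{align}
with the same block $Q$.
By (C3), $J$ has spectral radius less than $1$.
Consequently, the products $J_{k+n}\cdots J_{k+1}$ tend to zero geometrically in $n$, uniformly in $k$.

We may thus define the norms
\begin{align}
 \|v\|_k=|v|+|J_{k+1}v|+|J_{k+2}J_{k+1}v|+\cdots .
\end{align}
Since $\|J_{k+1}v\|_{k+1}=\|v\|_k-|v|$, the operator norm of $J_{k+1}$ from $\|\cdot\|_k$ to $\|\cdot\|_{k+1}$ is less than some $\rho\in(0,1)$.
Let $B_k=\{Y:\|Y-a_k\|_k<r\}$.
By continuity, we can fix $r>0$ so that the closure of $B_k$ lies in $V_{k+1}$, and so that on this closure $\sigma_{k+1}>0$ and the same operator norm of $DE_{k+1}$ is at most $\rho$.
The mean value inequality gives
\begin{align}
 \|E_{k+1}(Y)-a_{k+1}\|_{k+1}\le\rho\,\|Y-a_k\|_k\qquad\text{for } Y\in B_k. \label{eq:contr}
\end{align}

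Define $U_k=\{X\in V_k:E_k(X)\in B_k\}$ and $U=\{(k,X):X\in U_k,\ \sigma_k(X)\ge0\}$.
The set $U_k$ is open and contains the arc, and $B_k\subset U_{k+1}$ by Eq.~(\ref{eq:contr}).
Since $E_k$ is constant along the flow and $\sigma_{k+1}$ has a positive lower bound on $B_k$, solutions starting in $U$ exist and remain in $U$ for all $t\ge0$.

\section{Existence and differentiability of the phase function\label{app:phase}}

In this section, we prove (P1).
For $X\in U_k$ and $n\ge k$, define $Y_n(X)\in B_n$ and $t_n(X)$ by
\begin{align}
 Y_k=E_k(X),\quad t_k=\sigma_k(X),\qquad Y_{n+1}=E_{n+1}(Y_n),\quad t_{n+1}=t_n+\sigma_{n+1}(Y_n).
\end{align}
If $(k,X)\in U$, these are the reset states and the moments of switching of its solution.
Since $\sigma_{n+1}(a_n)=\tau_{n+1}-\tau_n$, we set
\begin{align}
 \Theta_k(X)=\lim_{n\to\infty}\left[\tau_n-t_n(X)\right]
 =\tau_k-\sigma_k(X)+\sum_{n\ge k}\left[\sigma_{n+1}(a_n)-\sigma_{n+1}(Y_n(X))\right]. \label{eq:series}
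\end{align}
By Appendix~\ref{app:stab} and the chain rule, $Y_n-a_n$ and $DY_n$ are both $O(\rho^{n-k})$, uniformly on $U_k$.
As $\nabla\sigma_{n+1}$ is bounded on the ball $B_n$, the $n$th term of the series and its gradient are also $O(\rho^{n-k})$.
Hence the limit exists and is $C^1$.

The relations $\Theta_{k+m}=\Theta_k+T$ and~(\ref{eq:fe}) are read off from the limit.
On the arc, $t_n(X_k(t))=\tau_n-t$, so $\Theta_k(X_k(t))=t$.
Equations~(\ref{eq:fe}) and~(\ref{eq:along}) give $\nabla\Theta_k\cdot F_k=1$.
In particular, $\nabla\Theta_k\ne0$, and the level sets are $C^1$ hypersurfaces.
On $U_k\cap\Pi_k$ we have $\sigma_k=0$ and $E_k=\Phi_k$, so Eq.~(\ref{eq:fe}) becomes the second relation in Eq.~(\ref{eq:inv}).

It remains to check the second limit in Eq.~(\ref{eq:phase}) for $\theta=\Theta_k(X)$.
At the times in question,
\begin{align}
 X(t)=\varphi_n^{\,t-t_{n-1}}(Y_{n-1}),\qquad X_n(t+\theta)=\varphi_n^{\,t+\theta-\tau_{n-1}}(a_{n-1}).
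\end{align}
The two starting points differ by $O(\rho^{n-k})$, and so do the two durations.
Since the flow is $C^1$ near the compact set $[0,\ell_n]\times\{a_{n-1}\}$, the two states also differ by $O(\rho^{n-k})$.

\section{Adjoint equation and convergence of the adjoint method\label{app:adj}}

In this section, we prove (P2).
By Eq.~(\ref{eq:H}), the adjoint system~(\ref{eq:adj}), including its jump condition, is equivalent to
\begin{align}
 \psi(t)^\dag=\psi(\tau_k+0)^\dag\,C_kH_k(t)\qquad\text{for } \tau_{k-1}<t\le\tau_k. \label{eq:sol}
\end{align}
We have $Z(\tau_k+0)=\nabla\Theta_{k+1}(a_k)$, and $Z(\tau_k+0)\cdot f_k^+=1$ by Eq.~(\ref{eq:inv}).
Differentiating Eq.~(\ref{eq:fe}) at $X_k(t)$ and inserting Eq.~(\ref{eq:key}), we obtain
\begin{align}
 Z(t)^\dag=Z(\tau_k+0)^\dag\left[C_kH_k(t)+f_k^+\nabla\sigma_k^\dag\right]-\nabla\sigma_k^\dag
 =Z(\tau_k+0)^\dag\,C_kH_k(t).
\end{align}
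Thus $Z$ solves the adjoint system.
It is periodic because $\Theta_{k+m}=\Theta_k+T$, and it is normalized by Eq.~(\ref{eq:inv}).

Now let $\psi$ be any backward solution.
Since $C_kH_k(t)F_k(X_k(t))=f_k^+$, Eq.~(\ref{eq:sol}) shows that $\psi\cdot F_k$ is constant on each arc and keeps its value across each switching.
Call this value $c$.
The solution $w=\psi-cZ$ satisfies $w(\tau_k+0)\cdot f_k^+=0$, so Eqs.~(\ref{eq:sol}) and~(\ref{eq:key}) give
\begin{align}
 w(\tau_{k-1}+0)^\dag=w(\tau_k+0)^\dag M_k=w(\tau_k+0)^\dag J_k.
\end{align}
By Appendix~\ref{app:stab}, $w(\tau_k+0)\to0$ geometrically as $k\to-\infty$.
Equation~(\ref{eq:sol}) extends this decay to all times.
If $\psi$ is periodic and normalized, then $c=1$ and the periodic function $w$ must vanish, so $\psi=Z$.

\section{Remainder of the phase equation\label{app:pert}}

In this section, we prove (P3).
All constants are independent of $\epsilon$, of time and of the number of switchings.

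We first follow a solution of Eq.~(\ref{eq:pert}) through one discrete state $n$.
As long as it is in $V_n$, Eq.~(\ref{eq:along}) gives
\begin{align}
 \frac{d}{dt}\sigma_n(X)=-1+O(\epsilon),\qquad \frac{d}{dt}\pi_n(X)=O(\epsilon). \label{eq:drift}
\end{align}
Suppose that it starts at a point $Y$ in a fixed small neighborhood of the arc, with $\sigma_n(Y)\ge0$.
Recall that $(\sigma_n,\pi_n)$ are coordinates on $V_n$ with range $(-\delta,\ell_n+\delta)\times S_n$.
For small $|\epsilon|$, the first coordinate decreases to $0$ in bounded time, while the second starts near $b_n$ and moves by $O(\epsilon)$.
The solution therefore stays in $V_n$ until it switches, and it is reset to $E_n(Y)+O(\epsilon)$.

Let $k$ be the initial discrete state, let $t_n$ now be the perturbed moments of switching, and put $e_n=\|X(t_n+0)-a_n\|_n$.
The hypothesis on the initial state gives $e_k=O(\epsilon)$.
As long as $e_n$ is below a fixed threshold, the preceding paragraph and Eq.~(\ref{eq:contr}) give $e_{n+1}\le\rho e_n+K|\epsilon|$ with a constant $K$.
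By induction,
\begin{align}
 e_n\le\max\left\{e_k,\ \frac{K|\epsilon|}{1-\rho}\right\}=O(\epsilon),
\end{align}
and for small $|\epsilon|$ the threshold is never reached.
Each complete visit lasts $\ell_n+O(\epsilon)$, so the solution exists for all $t\ge0$.
During the visit to state $n$, Eq.~(\ref{eq:drift}) gives $\pi_n(X)=b_n+O(\epsilon)$ and $0\le\sigma_n(X)\le\ell_n+O(\epsilon)$.
Hence the state is in $U$, and $X(t)=X_n(u)+O(\epsilon)$ for some $u\in[\tau_{n-1},\tau_n]$.
It follows that $\theta=\Theta_n(X(t))=u+O(\epsilon)$.
If $\hat\theta$ is the point of $[\tau_{n-1},\tau_n]$ nearest to $\theta$, we conclude that
\begin{align}
 \hat\theta=\theta+O(\epsilon),\qquad X(t)=X_n(\hat\theta)+O(\epsilon). \label{eq:close}
\end{align}

By Eq.~(\ref{eq:inv}), $\theta(t)$ is continuous at the resets, and between them
\begin{align}
 \dot\theta=1+\epsilon\,G_n(X,t),\qquad G_n(X,t)=\nabla\Theta_n(X)\cdot p(n,X,t),
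\end{align}
for almost all $t$.
Near the compact arc, $G_n$ is bounded and uniformly continuous in $X$, with a modulus independent of $t$.
Thus $\theta$ is Lipschitz, and $R=O(\epsilon)$ throughout.
Unless $\theta$ is within $O(\epsilon)$ of $\tau_{n-1}$ or $\tau_n$, Eq.~(\ref{eq:close}) forces $\theta=\hat\theta\in(\tau_{n-1},\tau_n)$, and then
\begin{align}
 R=\epsilon\left[G_n(X(t),t)-G_n(X_n(\theta),t)\right]=o(\epsilon). \label{eq:R}
\end{align}
Since $\dot\theta=1+O(\epsilon)$, the exceptional times have total length $O(\epsilon)$ in any interval of length $T$.
They contribute $O(\epsilon^2)$ to the integral of $|R|$, and Eq.~(\ref{eq:int}) follows.

Finally, assume the additional Lipschitz conditions.
By Eq.~(\ref{eq:R}), it suffices to show that $\nabla\Theta_k$ is locally Lipschitz.
Flows inherit locally Lipschitz first derivatives by Gronwall's inequality, and so do inverse functions, so $\nabla\sigma_n$ and $DE_n$ are locally Lipschitz.
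Up to sign, the derivative of the $n$th term in Eq.~(\ref{eq:series}) is
\begin{align}
 \nabla\sigma_{n+1}(Y_n)^\dag\,DE_n(Y_{n-1})\cdots DE_{k+1}(Y_k)\,DE_k(X).
\end{align}
On a closed ball in $U_k$, these $n-k+2$ factors have a common Lipschitz constant as functions of $X$, because the $DY_j$ are uniformly bounded.
The two outer factors are bounded, and the others have operator norm at most $\rho$.
Changing one factor at a time, we find that the product has Lipschitz constant $O((n-k+2)\rho^{n-k})$.
These constants are summable, which completes the proof.

\end{document}
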